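\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\id}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{\intercal}
\newcommand{\avg}[1]{\langle #1\rangle_{\mathrm{G}}}
\newcommand{\Avg}[1]{\Big\langle #1\Big\rangle_{\!\mathrm{G}}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{An Elementary Derivation of the Page Curve for Fermionic Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bianchi, Hackl and Kieburg determined the average entanglement entropy of $N_A\le N/2$ modes in a Haar-random pure Gaussian state of $N$ fermionic modes. We give a short proof of their formula, in the equivalent form $\avg{S_A}=\sum_{n=N-N_A}^{N-1}[\Psi(2n+1)-\Psi(N)]$, with $\Psi$ the digamma function. We split the entropy into the logarithm of a determinant and an energy. The determinant is a product of beta-distributed Schur complements, and the average energy follows from one integration by parts. The proof needs no explicit expression for the Jacobi polynomials or their norms, no hypergeometric summation and no spectral moments. We also recover the large-$N$ expansion of the average, and the limit $\frac12(f+f^2+\log(1-f))$ of the variance as $N_A/N\to f\in(0,\frac12]$.
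\end{abstract}

\maketitle

\emph{Introduction}.---Random states provide the benchmark against which the entanglement of many-body systems is measured. For a state drawn uniformly from the whole Hilbert space, this benchmark is Page's formula~\cite{Page,PageProofs}. For free fermions the natural ensemble consists of the pure Gaussian states, and the corresponding formula is due to Bianchi, Hackl and Kieburg~\cite{BHK}. Its leading term had appeared earlier for eigenstates of random quadratic Hamiltonians~\cite{LRV}; see~\cite{Review} for a review.

The derivation in~\cite{BHK} has two stages. The joint density of the entanglement spectrum is obtained by iterating a projection theorem for antisymmetric matrices~\cite{KFI}, and the entropy is then integrated against squares of Jacobi polynomials. Huang and Wei~\cite{HW1} wrote out the second stage in detail. One expands the polynomials, applies Saalsch\"utz's ${}_3F_2$ summation, differentiates a sum of Gamma-function ratios in an auxiliary exponent, and sums the resulting digamma functions. More recent work on average entropies of random states replaces such sums by recurrences for spectral moments~\cite{WHW} or by difference equations in the dimension~\cite{HWWF}, which must in turn be derived and solved.

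In this letter we replace both stages by short arguments. A Schur complement gives the distribution of the reduced state and, with no further work, one of the two terms in the entropy. A sum rule gives the other term.

\medskip

\emph{The Page curve}.---Divide $N$ fermionic modes into subsystems of sizes $1\le N_A\le N_B=N-N_A$. Since $S_A=S_B$ for a pure state, this ordering is no restriction. For comparison, Page's average over all pure states is $\Psi(2^N+1)-\Psi(2^{N_B}+1)-(2^{N_A}-1)/2^{N_B+1}$, where $\Psi=\Gamma'/\Gamma$.

We write $\avg{\cdot}$ for the Haar average over pure Gaussian states, defined below, and prove the following three results of~\cite{BHK}. The main one is that, for all $1\le N_A\le N_B$,
\begin{align}
\begin{split}
\avg{S_A}&=(N-\tfrac12)\Psi(2N)-(N_B-\tfrac12)\Psi(2N_B)\\
&\quad+(\tfrac14-N_A)\Psi(N)-\tfrac14\Psi(N_B)-N_A\,.
\end{split}\label{eq:main}
\end{align}
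The second is that, uniformly in $f=N_A/N\le\frac12$,
\begin{align}
\begin{split}
\avg{S_A}&=N\big[(\log2-1)f+(f-1)\log(1-f)\big]\\
&\quad+\tfrac12f+\tfrac14\log(1-f)+O(1/N)\,.
\end{split}\label{eq:large-N}
\end{align}
The third is that, if $N\to\infty$ with $N_A\le N_B$ and $N_A/N\to f\in(0,\frac12]$, the variance of $S_A$ satisfies
\begin{equation}
(\Delta S_A)^2_{\mathrm G}\to\tfrac12\big[f+f^2+\log(1-f)\big]\,.
\label{eq:variance}
\end{equation}

We take two textbook facts from random matrix theory. The first is Weyl's integration formula~\cite{Mehta}: if the eigenvalues of a real antisymmetric $2n\times2n$ matrix are written as $\pm\ii x_1,\dots,\pm\ii x_n$ with $x_j\ge0$, then Lebesgue measure on the matrices induces a constant multiple of $\prod_{i<j}(x_i^2-x_j^2)^2\,d^nx$. The second is Andr\'eief's identity~\cite{Forrester}: for real $\phi_1,\dots,\phi_n\in L^2(\nu)$,
\begin{equation}
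\int\big(\det[\phi_i(x_j)]\big)^2\prod_{j=1}^n d\nu(x_j)
=n!\,\det\Big[\int\phi_i\phi_j\,d\nu\Big].
\label{eq:andreief}
\end{equation}

\medskip

\emph{Average entropy}.---Order the Majorana operators $\hat\xi_{2j-1}=(\hat a_j^\dagger+\hat a_j)/\sqrt2$ and $\hat\xi_{2j}=\ii(\hat a_j^\dagger-\hat a_j)/\sqrt2$ so that the first $2N_A$ belong to $A$. A pure Gaussian state is specified by the real matrix $J$ with $\langle[\hat\xi_\mu,\hat\xi_\nu]\rangle=\ii J_{\mu\nu}$. The Haar ensemble is $J=MJ_0M^\T$, where $M$ is uniform in $\mathrm O(2N)$ and $J_0$ is the direct sum of $N$ blocks $\varepsilon=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We use only that $J$ is antisymmetric and orthogonal, and that its law is invariant under orthogonal conjugation.

Let $C_k$ be the upper left $k\times k$ corner of $J$, and put $W_k=\det(\id+\ii C_k)$. The eigenvalues of $C_{2N_A}$ are $\pm\ii x_j$ with $x_1,\dots,x_{N_A}\in[0,1]$. The reduced state is a product of $N_A$ modes with occupation probabilities $(1\pm x_j)/2$~\cite{Peschel}. Thus $S_A=\sum_js(x_j)$, where
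\begin{equation}
s(x)=\log2-\tfrac12\log(1-x^2)-x\,u(x)\,,\quad u=\artanh,
\end{equation}
and $s(\pm1)=0$ by continuity. Since $W_{2N_A}=\prod_j(1-x_j^2)$,
\begin{equation}
S_A=N_A\log2-\tfrac12\log W_{2N_A}-\sum_jx_ju(x_j)
\label{eq:split}
\end{equation}
whenever all $x_j<1$, which step (i) shows to be almost sure. The last term is the energy of the reduced state for its traceless entanglement Hamiltonian. We average the determinant and the energy separately.

\smallskip

\emph{(i) The determinant.} We claim that, for $1\le k\le N$,
\begin{equation}
C_k\ \text{has density}\ \propto W_k^{\,N-k}\ \text{on}\ \{\id+\ii C_k>0\},
\label{eq:corner}
\end{equation}
with respect to Lebesgue measure on antisymmetric matrices. This is trivial for $k=1$, where $C_1=0$ and $W_1=1$.

Assume~\eqref{eq:corner} for some $k<N$, and write the first $k$ rows of $J$ as $(C_k,R)$. These rows are orthonormal, so
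\begin{equation}
Q:=RR^\T=\id+C_k^2=(\id+\ii C_k)(\id-\ii C_k)\,.
\end{equation}
The two factors commute and are transposes of each other. Hence $Q>0$ and $\det Q=W_k^2$, and the symmetric part of $(\id+\ii C_k)^{-1}$ is $Q^{-1}$.

The next corner is $C_{k+1}=\left(\begin{smallmatrix}C_k&v\\-v^\T&0\end{smallmatrix}\right)$, where $v$ is the first column of $R$. Put $y=Q^{-1/2}v$. The Schur complement of $\id+\ii C_k$ in $\id+\ii C_{k+1}$ is
\begin{equation}
\frac{W_{k+1}}{W_k}=1-v^\T(\id+\ii C_k)^{-1}v=1-|y|^2\,.
\label{eq:schur}
\end{equation}
In particular, $\id+\ii C_{k+1}>0$ exactly when $\id+\ii C_k>0$ and $|y|<1$.

Now conjugate $J$ by an independent Haar orthogonal matrix acting on the last $2N-k$ coordinates. This preserves the law of $J$, fixes $C_k$, and replaces $v$ by $R\omega$, where $\omega$ is a uniform unit vector in $\mathbb R^{2N-k}$ independent of $J$. The rows of $Q^{-1/2}R$ are orthonormal. Therefore $y$ is independent of $C_k$ and is distributed as the first $k$ coordinates of $\omega$. Writing $\omega$ as a normalized Gaussian vector shows that $y$ is isotropic, with
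\begin{equation}
1-|y|^2\sim\mathrm{Beta}(N-k,\tfrac k2)\,.
\label{eq:beta}
\end{equation}
Equivalently, $y$ has density $\propto(1-|y|^2)^{N-k-1}$ on the unit ball. Since $d^ky=d^kv/W_k$, the pair $(C_k,v)$ has density proportional to
\begin{equation}
W_k^{\,N-k-1}(1-|y|^2)^{N-k-1}=W_{k+1}^{\,N-k-1}\,.
\end{equation}
This proves~\eqref{eq:corner} by induction.

The logarithm of a $\mathrm{Beta}(\alpha,\beta)$ variable has mean $\Psi(\alpha)-\Psi(\alpha+\beta)$. As $2N_A\le N$, equations~\eqref{eq:schur} and~\eqref{eq:beta} give
\begin{equation}
\avg{\log W_{2N_A}}=\sum_{k=0}^{2N_A-1}\big[\Psi(N-k)-\Psi(N-\tfrac k2)\big],
\label{eq:logdet}
\end{equation}
where we have included the vanishing term $k=0$.

\smallskip

\emph{(ii) The energy.} Put $\Delta=N_B-N_A\ge0$. By~\eqref{eq:corner} and Weyl's formula, the $x_j$ have density proportional to $\prod_{i<j}(x_i^2-x_j^2)^2\prod_j(1-x_j^2)^\Delta$ on $[0,1]^{N_A}$. Let $p_0,p_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, for
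\begin{equation}
(g,h)=\int_{-1}^1g(x)h(x)(1-x^2)^\Delta\,dx\,.
\end{equation}
As for any even weight, $p_k$ has the parity of $k$, and
\begin{equation}
xp_k=b_{k+1}p_{k+1}+b_kp_{k-1}
\label{eq:three-term}
\end{equation}
with $b_k>0$ for $k\ge1$; we set $b_0=0$ and $p_{-1}=0$.

The Vandermonde product $\prod_{i<j}(x_i^2-x_j^2)$ is proportional to the Slater determinant of $p_0,p_2,\dots,p_{2N_A-2}$. For bounded even $g$, identity~\eqref{eq:andreief} therefore gives
\begin{equation}
\avg{\ee^{\tau\sum_jg(x_j)}}=\det\big[(p_{2i},\ee^{\tau g}p_{2j})\big]_{i,j=0}^{N_A-1}\,,
\label{eq:generating}
\end{equation}
the normalization being fixed at $\tau=0$. At first order in $\tau$, this says $\avg{\sum_jg(x_j)}=\sum_{j<N_A}(p_{2j},gp_{2j})$, which extends to $g=xu\ge0$ by monotone convergence. Define $e_k=b_k(p_k,up_{k-1})$, so that $e_0=0$. By~\eqref{eq:three-term} we have $(p_k,xup_k)=e_k+e_{k+1}$, and so
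\begin{equation}
\Avg{\sum_jx_ju(x_j)}=\sum_{k=1}^{2N_A-1}e_k\,.
\label{eq:energy-sum}
\end{equation}

To find $e_k$, consider $D=(1-x^2)\partial_x-(\Delta+1)x$. The product rule reads
\begin{equation}
\big[(1-x^2)^{\Delta+1}gh\big]'=(1-x^2)^\Delta\,(h\,Dg+g\,Dh)\,,
\label{eq:product}
\end{equation}
so $D$ is antisymmetric on polynomials. Moreover, $Dp_k$ has the same leading term as $-(k+\Delta+1)xp_k$. Hence $(p_j,Dp_k)$ vanishes for $j>k+1$ and equals $-(k+\Delta+1)b_{k+1}$ for $j=k+1$. Antisymmetry supplies the other matrix elements:
\begin{equation}
Dp_k=(k+\Delta)b_kp_{k-1}-(k+\Delta+1)b_{k+1}p_{k+1}\,.
\label{eq:D}
\end{equation}

Take $g=h=p_k$ in~\eqref{eq:product}, multiply by $u$, and integrate by parts. The boundary terms vanish because $(1-x^2)u\to0$ at $\pm1$. Since $(1-x^2)u'=1$, the result is $-2(Dp_k,up_k)=(p_k,p_k)=1$. By~\eqref{eq:D}, this is the sum rule
\begin{equation}
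2(k+1+\Delta)\,e_{k+1}-2(k+\Delta)\,e_k=1\,.
\label{eq:sum-rule}
\end{equation}
It follows that $2(k+\Delta)e_k=k$. Insert this in~\eqref{eq:energy-sum} and substitute $l=2N_A-k$:
\begin{align}
\begin{split}
\Avg{\sum_jx_ju(x_j)}&=\frac12\sum_{l=1}^{2N_A-1}\frac{2N_A-l}{N-l}\\
&=\frac12\sum_{k=0}^{2N_A-1}\big[\Psi(N)-\Psi(N-k)\big].
\end{split}\label{eq:energy}
\end{align}
The second line uses $\Psi(N)-\Psi(N-k)=\sum_{l=1}^k(N-l)^{-1}$.

\smallskip

\emph{(iii) The sum.} When~\eqref{eq:logdet} and~\eqref{eq:energy} are inserted in~\eqref{eq:split}, the terms $\Psi(N-k)$ cancel, leaving
\begin{align}
\avg{S_A}&=N_A\log2+\frac12\sum_{k=0}^{2N_A-1}\big[\Psi(N-\tfrac k2)-\Psi(N)\big]\nonumber\\
&=\sum_{n=N_B}^{N-1}\big[\Psi(2n+1)-\Psi(N)\big].
\label{eq:compact}
\end{align}
Here consecutive terms were paired by the duplication formula $\Psi(n+1)+\Psi(n+\frac12)=2\Psi(2n+1)-2\log2$. Finally, put $F(n)=(n-\frac12)\Psi(2n)+\frac14\Psi(n)-n$. The relation $\Psi(z+1)=\Psi(z)+1/z$ gives $F(n+1)-F(n)=\Psi(2n+1)$. Thus~\eqref{eq:compact} equals $F(N)-F(N_B)-N_A\Psi(N)$, which proves the main formula~\eqref{eq:main}.

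For the expansion, use $\Psi(z)=\log z-\frac1{2z}+O(z^{-2})$ in~\eqref{eq:main}. Since $N_B\ge N/2$, we obtain
\begin{equation}
N_A(\log2-1)-(N_B-\tfrac14)\log\frac{N_B}N+\frac{N_A}{2N}+O(1/N)
\end{equation}
with a uniform error term. This is~\eqref{eq:large-N}.

\medskip

\emph{Variance}.---Take $g=s$ in~\eqref{eq:generating} and expand the logarithm to second order in $\tau$. With $s_{ij}=(p_{2i},sp_{2j})$, Parseval's identity gives
\begin{align}
\begin{split}
(\Delta S_A)^2_{\mathrm G}&=\sum_{i<N_A}(p_{2i},s^2p_{2i})-\sum_{i,j<N_A}s_{ij}^2\\
&=\sum_{i<N_A\le j}s_{ij}^2\,.
\end{split}\label{eq:var-sum}
\end{align}
As in~\cite{BHK}, we take the limit of this sum term by term. Instead of evaluating $s_{ij}$ at finite $N$, we read off its limit from the recurrence coefficients, an idea of Breuer and Duits~\cite{BD}. We then justify the exchange of limit and sum.

Repeating the integration by parts with $x$ in place of $u$ gives $-2(Dp_k,xp_k)=1-b_k^2-b_{k+1}^2$, that is,
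\begin{equation}
(2k+2\Delta+3)\,b_{k+1}^2-(2k+2\Delta-1)\,b_k^2=1\,.
\end{equation}
After multiplication by $2k+2\Delta+1$, this telescopes to $b_k^2=k(k+2\Delta)/[4(k+\Delta)^2-1]$. If $N_A/N\to f\in(0,\frac12]$ with $k-2N_A$ fixed, then $b_k\to b:=\sqrt{f(1-f)}$. Consequently, for $k$ and $l$ at fixed offsets from $2N_A$,
\begin{equation}
(p_k,gp_l)\to\frac1\pi\int_0^\pi g(2b\cos\theta)\cos[(k-l)\theta]\,d\theta
\label{eq:toeplitz}
\end{equation}
for every continuous $g$ on $[-1,1]$. Indeed, for $g=x^n$, equation~\eqref{eq:three-term} shows that the left side tends to $b^n$ times the number of walks from $k$ to $l$ with $n$ steps $\pm1$, which equals the right side. The general case follows by uniform approximation, because $|(p_k,gp_l)|\le\sup|g|$.

Thus $s_{ij}\to c_{j-i}$ for fixed $i-N_A$ and $j-N_A$, where $c_0+2\sum_{r\ge1}c_r\cos2r\theta$ is the Fourier series of $s(2b\cos\theta)$. Put $q=f/(1-f)$. For $f<\frac12$, the factorization $1\pm2b\cos\theta=(1-f)|1\pm\sqrt q\,\ee^{\ii\theta}|^2$ gives
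\begin{equation}
u(2b\cos\theta)=2\sum_{k=1,3,5,\dots}\frac{q^{k/2}}k\cos k\theta\,.
\end{equation}
Since $s'=-u$, the $\theta$-derivative of $s(2b\cos\theta)$ is this series multiplied by $2b\sin\theta$. Comparing coefficients of $\sin2r\theta$ yields
\begin{equation}
c_r=-\frac{q^r}{2r}\Big(\frac{1-f}{2r-1}-\frac f{2r+1}\Big)\,,\qquad r\ge1\,.
\label{eq:fourier}
\end{equation}
Both sides are continuous in $f$, so this also holds at $f=\frac12$.

The case $f=\frac12$ provides the bound we need. It says that $s(\cos\theta)$ is a constant minus the uniformly convergent series $\sum_{r\ge1}\cos(2r\theta)/[r(4r^2-1)]$. Now $\cos2r\theta$ is a polynomial of degree $2r$ in $x=\cos\theta$, bounded by one, and by orthogonality it does not contribute to $s_{ij}$ if $r<j-i$. Hence, for every $\Delta$ and all $i<j$,
\begin{equation}
|s_{ij}|\le\sum_{r\ge j-i}\frac1{r(4r^2-1)}\le\frac1{(j-i)^2}\,.
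\end{equation}
The sum~\eqref{eq:var-sum} contains $\min(r,N_A)$ pairs with $j-i=r$. By dominated convergence, it tends to $\sum_{r\ge1}rc_r^2$.

Partial fractions and the relation $q(1-f)=f$ give
\begin{align}
\begin{split}
2rc_r^2&=f^2\Big[\frac{q^{2r-2}}{(2r-1)^2}-\frac{q^{2r}}{(2r+1)^2}\Big]\\
&\quad+\frac{q^{2r}}{2r}-f\,\frac{q^{2r-1}}{2r-1}-(1-f)\frac{q^{2r+1}}{2r+1}\,.
\end{split}
\end{align}
Summed over $r$, the first line telescopes to $f^2$. The sum of the second line over $r\le L$ is $f+\sum_{k=1}^{2L}(-q)^k/k+O(1/L)$. For $0<q\le1$, it tends to $f-\log(1+q)=f+\log(1-f)$. This proves~\eqref{eq:variance}, including the endpoint $f=\frac12$.

\medskip

\emph{Relation to random Hamiltonians}.---The application to eigenstates noted in~\cite{BHK} rests on the same invariance as step (i). Let $\hat H=\ii\sum_{\mu,\nu}h_{\mu\nu}\hat\xi_\mu\hat\xi_\nu$, where the real antisymmetric matrix $h$ has an $\mathrm O(2N)$-invariant law and almost surely simple spectrum. Write $h=M(\bigoplus_j\omega_j\varepsilon)M^\T$ with $M$ orthogonal and $\omega_1>\dots>\omega_N>0$. The eigenstate with an occupation pattern fixed in advance has $J=M(\bigoplus_j\sigma_j\varepsilon)M^\T$ for fixed signs $\sigma_j$. This matrix does not depend on the choice of $M$, and conjugating $h$ conjugates $J$. Its law is therefore invariant, and~\eqref{eq:main}--\eqref{eq:variance} hold for that eigenstate.

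\medskip

\emph{Discussion}.---The exact Page curve of Gaussian states comes down to two identities, the Schur complement~\eqref{eq:schur} and the sum rule~\eqref{eq:sum-rule}. Orthogonal polynomials enter only through their parity and their three-term recurrence, whose coefficients need not be computed for the average. The form~\eqref{eq:compact} also has a direct reading. At fixed $N$, enlarging the subsystem from $N_A-1$ to $N_A\le N/2$ modes raises the average entropy by
\begin{equation}
\frac1N+\frac1{N+1}+\dots+\frac1{2N_B}\,.
\end{equation}
For equal halves, this gives $\avg{S_A}=\frac12$ at $N=2$ and $\frac{13}{15}$ at $N=4$.

The results, the eigenvalue density, the sum~\eqref{eq:var-sum} and the limits $c_r^2$ of its terms all appear in~\cite{BHK}, and the same ensemble of corners occurs in scattering theory~\cite{GCB}. The tools used here also have precedents. Building a matrix integral one column at a time goes back to Hua~\cite{Hua}, and Neretin~\cite{Neretin} developed related factorizations for the compact classical groups. Equation~\eqref{eq:D} is the classical structure relation of the Gegenbauer polynomials. In the coordinate $u$, it is the antisymmetric tridiagonal differentiation matrix studied by Iserles and Webb~\cite{IW}. Equation~\eqref{eq:sum-rule} is the diagonal of the canonical commutator $[D,u]=1$, as in the Thomas--Reiche--Kuhn sum rule. Our contribution is the observation that these devices evaluate the two terms of~\eqref{eq:split}.

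We have treated the variance only in the limit considered in~\cite{BHK}. Its exact value at finite $N$ was obtained by Huang and Wei~\cite{HW2} through extensive summations. Whether it too follows from a few sum rules is a question we leave open.

\end{document}
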